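# The Minimax Regret of Online Deployment and Routing for Streaming LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM provider serves $T$ queries while $N$ models are released over time. It can keep only $M$ models live, can change them at only $K$ maintenance windows, and must respect throughput limits and a cost budget. Li and Li (2026a) bound the regret of this problem by $\widetilde{\mathcal O}(\sqrt{MKT}+NT/(MK))$, which is never below $N^{1/3}T^{2/3}$. We show that, for a fixed Slater margin and $N\ge M\max\{2,\ln^2M\}$, the minimax regret is
$$\Theta\Big(\min\Big\{T,\ \sqrt{NT}+\frac{NT}{MK}\,J\Big\}\Big),$$
where $J$ is an explicit factor between $1$ and $\mathcal O(\log\log M)$. No logarithm is hidden. Frequent redeployment therefore gives $\sqrt{NT}$ regret. The factor $J$ is necessary: there are parameters for which $\sqrt{NT}=NT/(MK)=T^{3/4}$ but the minimax regret is $\Theta(T^{3/4}\log\log T)$. Our algorithm, `QuotaRoute`, updates its routing distribution only once per stage.

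## 1 Introduction

A service built on several LLMs makes two kinds of decisions. It occasionally chooses which models to keep live, and it continually chooses which live model answers each query. A model that is not live produces no feedback, so deployment slots limit both what the service can earn and what it can learn.

Li and Li (2026a) formalized this problem and proposed `StageRoute`. Their main theorem has a learning term $\sqrt{MKT\log(NT/\delta)}$ and a discovery term $NT/(MK)$. The first grows with $K$ and the second shrinks, and balancing them gives $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$. They also give an $\Omega(T^{2/3})$ lower bound, and conclude that more than $T^{1/3}$ updates cannot improve the rate. We know of no better guarantee for this model. Square-root regret is known for related problems in which every available arm can be played at any time (Appendix A).

We determine how the regret depends on all four parameters (Table 1).

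**Table 1:** Guarantees for a fixed Slater margin, up to constants, in the range of Corollary 3.

| Source | Upper bound | Best over $K$ | Lower bound |
|---|---|---|---|
| Li and Li (2026a) | $\sqrt{MKT\log(NT/\delta)}+\frac{NT}{MK}$ | $\widetilde{\mathcal O}(N^{1/3}T^{2/3})$ | $T^{2/3}$, with $N$ growing in $T$ |
| This paper | $\sqrt{NT}+\frac{NT}{MK}J$ | $\sqrt{NT}$ | $\min\{T,\sqrt{NT}+\frac{NT}{MK}J\}$ |

The paper makes three contributions.

- **Algorithm.** `QuotaRoute` plans a whole stage with a concave exploration bonus and then rounds the plan to $M$ models. Its rounding loss is proportional to the exploration it performs.
- **Upper bound.** We replace the learning term by $\sqrt{NT}$, for arbitrary arrival times and throughput limits. If the Slater margin is known, the expected spending also stays within the budget.
- **Lower bound.** We prove a matching bound for all $2M\le N\le T$ and all $K$, including against policies that adapt after every query.

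For $N\ge2M$, the two bounds differ only in one corner, where $M$ is within a polylogarithmic factor of $N$ and the stages are both few and short. The gap there is a factor $\mathcal O(\log M)$.

## 2 System Model

We use the model of Li and Li (2026a) and write $M$ for their $M_{\max}$.

**Rounds and LLM Pool.** The $T$ rounds form $K$ stages of integer length $L=T/K$. The pool available at the start of stage $k$ is $\mathcal M_k$. The pools $\mathcal M_1\subseteq\dots\subseteq\mathcal M_K$ are fixed in advance, are revealed online, and contain at most $N$ models. The learner knows $M\le N\le T$ and $K$.

**Performance and Cost.** Each call to model $m$ returns an independent reward–cost pair in $[0,1]^2$, drawn from a fixed unknown distribution with mean $(\mu_m,c_m)$. The throughput limit $\alpha_m\in(0,1]$ is revealed on arrival.

**Constraints: Budget and Throughput.** In each stage the learner deploys at most $M$ available models. In round $t$ it draws $m_t$ from a distribution on the deployed set. Conditionally on the past, this distribution must give each $m$ probability at most $\alpha_m$. The distributions that can be used in stage $k$ form the set
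$$P_k=\{p\in\Delta(\mathcal M_k):\ p_m\le\alpha_m\text{ for all }m,\ |\mathrm{supp}(p)|\le M\}.$$
Its convex hull $Q_k$ is a polytope whose vertices lie in $P_k$. Every $x\in Q_k$ satisfies $x_m\le\alpha_m$ and $\sum_m x_m/\alpha_m\le M$. The budget is $b$ per query. As in the original analysis, we assume Slater's condition.

**Assumption 1 (Feasibility).** There are $\rho\in(0,1]$ and $q^\circ\in Q_1$ with $c\cdot q^\circ\le b-\rho$.

**Regret.** Let $V_k=\max\{\mu\cdot p:p\in P_k,\ c\cdot p\le b\}$, and define
$$\mathrm{Regret}=L\sum_{k}V_k-\mathbb E\sum_t\mu_{m_t},\qquad \mathrm{Viol}=\mathbb E\sum_t c_{m_t}-bT.$$
The budget requirement of Li and Li is $\mathrm{Viol}\le o(T)$.

**Scales.** Put
$$s=\frac LM,\quad r=4\max\Big\{\sqrt{\tfrac TN},\,s\Big\},\quad h=\min\Big\{\frac TN,\,L\Big\},\quad J=1+\ln\frac{\ln r^2}{\ln(r^2/h)},\quad \ell=\Big(\ln\frac L{r^2}\Big)_+ ,$$
$$\Gamma=\sqrt{NT}+\frac{NT}{MK}J,\qquad \bar\Gamma=\Gamma+\ell\sqrt{MT}.$$
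Note that $NT/(MK)=Ns$. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 `QuotaRoute`: Stage-Level Planning and Rounding

`QuotaRoute` chooses one $p_k\in P_k$ per stage, deploys its support, and routes all $L$ queries according to $p_k$.

**Estimates and Quotas.** The *exposure* of model $m$ before stage $k$ is $n_{k,m}=L\sum_{j<k}p_{j,m}$. The estimates $\hat\mu_m$ and $\hat c_m$ are its total observed reward and cost, divided by its exposure and clipped to $[0,1]$. They are zero at zero exposure. Define the nonincreasing functions
$$y(n)=\frac{r^2}{\max\{n,1\}},\quad w(n)=\min\Big\{1,\frac{y(n)^{2/3}}r\Big\},\quad B(n)=\frac{2y(n)^{3/4}}r\mathbf 1\{n<h\},\quad \phi(n)=\Big(1+\frac n{r^2}\Big)^{-2}.$$
Here $w$ is a confidence width, and $B$ is a larger bonus used at low exposure.

A model is *wide* if $\alpha_m>16/M$ and *narrow* otherwise. A wide model with exposure $n$ is *young* if $n<h$ and *mature* otherwise. Its *quota* is
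$$a(n)=r^2y(n)^{-7/8}\quad(n<h),\qquad a(n)=n+r^2\quad(n\ge h).$$
In stage $k$, set $\kappa_m=a(n_{k,m})/L$ for wide models and $\kappa_m=\infty$ for narrow ones. The *load* of a distribution counts, fractionally, the quotas it fills:
$$\lambda_k(x)=\sum_m\min\{1,x_m/\kappa_m\}.$$

> **Algorithm 1: `QuotaRoute`.** For $k=1,\dots,K$:
>
> 1. *Sweep stage.* If at least $M/16$ available models have $\kappa_m\le16/M$, let $p_k$ be uniform on $\lceil M/16\rceil$ of them.
> 2. *Regular stage.* Otherwise compute a plan $x_k\in Q_k$ and round it to $p_k\in P_k$.
> 3. Deploy $\mathrm{supp}(p_k)$ and route the stage's queries independently according to $p_k$.

A sweep is feasible because its models are wide. Splitting the models at $\kappa_m=16/M$ gives
$$\lambda_k(p_k)\ge M/16\ \text{ in a sweep stage},\qquad \lambda_k(x)<M/8\ \text{ for all }x\in Q_k\text{ in a regular stage}.\tag{1}$$

**Planning Phase.** Let $H=(640\ell)^2$ and $n=n_{k,m}$. The marginal bonus of model $m$ at weight $v\ge0$ is
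$$g_m(v)=\begin{cases}w(n)&\text{narrow},\\ w(n)-\frac Hr\phi(n)\mathbf 1\{Lv\ge n+r^2\}&\text{mature},\\ B\big(n+Lv\,\mathbf 1\{v\ge\kappa_m\}\big)-w(n)-\frac Hr\phi(n)\mathbf 1\{Lv\ge n+r^2\}&\text{young}.\end{cases}$$
Each $g_m$ is nonincreasing, right-continuous, and constant on $[0,\kappa_m)$. Hence $G(u)=\sum_m\int_0^{u_m}g_m(v)\,dv$ is concave. The plan $x_k$ solves one of two convex programs:
$$\texttt{PlanA:}\quad\max_{u\in Q_k}\ \hat\mu\cdot u+G(u)\quad\text{subject to}\quad\hat c\cdot u-G(u)\le b,$$
$$\texttt{PlanB:}\quad\max_{u\in Q_k}\ \tfrac13\big[\rho'\hat\mu\cdot u-2(\hat c\cdot u-b')_+\big]+G(u).$$
If `PlanA` is infeasible, it returns a minimizer of $\hat c\cdot u-G(u)$ over $Q_k$. It does not use $\rho$. `PlanB` uses $\rho'=\rho/2$ and $b'=b-C_1\bar\Gamma/T$, where $C_1$ is an absolute constant fixed in Appendix C.5.

**Rounding Phase.** A point of a polytope is the mean of a random vertex. We use this twice, starting from $x=x_k$.

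- **R1.** If $\lambda_k(x)\ge1$, put $x'=x$. Otherwise draw a vertex $x'$ of $\{u\in Q_k:\sum_mu_m/\kappa_m\le1\}$ with mean $x$. If $\lambda_k(x')<1$, return $z_k=p_k=x'$.
- **R2.** Consider the box with $u_m=x'_m$ when $x'_m\ge\kappa_m$, and $0\le u_m\le\min\{\alpha_m,\kappa_m\}$ for all other $m\in\mathcal M_k$. The load is affine on this box. Impose
$$\textstyle\sum_mu_m=1,\qquad\sum_mu_m/\alpha_m\le M,\qquad\lambda_k(u)\le\lambda_k(x'),$$
and draw a vertex $z_k$ of the resulting polytope with mean $x'$.
- **R3.** Keep the $M$ models of $\mathrm{supp}(z_k)$ with the largest $\alpha_m$, or all of them if there are fewer. Move the mass of the other models onto the kept ones, within their throughput limits. This gives $p_k$.

Linear optimization over $Q_k$ is a mixed-integer program of the kind solved by `StageRoute`. We do not claim polynomial running time.

## 4 Theoretical Results

### 4.1 Upper Bound

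**Theorem 1.** *Let $M\le N\le T$ and let Assumption 1 hold.*

*(a) With `PlanA`, `QuotaRoute` satisfies $\mathrm{Regret}\le C\bar\Gamma/\rho^2$ and $\mathrm{Viol}\le C\bar\Gamma/\rho$.*

*(b) If $T\ge2C_1\bar\Gamma/\rho$, then with `PlanB` it satisfies $\mathrm{Regret}\le C\bar\Gamma/\rho$ and $\mathrm{Viol}\le0$.*

The extra term in $\bar\Gamma$ rarely matters. We have $\ell=0$ unless both $K<N/16$ and $L<M^2/16$. Also $\ell\le\ln M$ always, so $\bar\Gamma\le2\Gamma$ when $N\ge M\ln^2M$.

**Practical guidance.** If $r\ge M^{3/2}$, then $h\le L\le Mr\le r^{5/3}$, so $J\le1+\ln6$ and $\ell=0$. If instead $r<M^{3/2}$, then $J=\mathcal O(\log\log(16M))$. In particular, for $T\ge NM^3$ and fixed $\rho$,
$$\mathrm{Regret}=\mathcal O\Big(\sqrt{NT}+\frac{NT}{MK}\Big).$$
Additional maintenance windows keep helping until $K\approx\sqrt{NT}/M$.

**Why existing analyses do not apply.** An optimistic linear program may give a whole stage to one untested model, which risks a loss of $L$ per model instead of $L/M$. Filling the other slots with untested models is not free either, since throughput limits may require all $M$ slots for serving traffic. Finally, the optimal mix can change in every stage.

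**Proof ideas and new technical elements.** First, rounding loses $\mathcal O(s)$ per unit of load, and the total load is $\mathcal O(NJ)$. Second, the concave bonus is only guaranteed to cover a model's uncertainty at the *end* of a stage. We compensate by comparing with a weighted average of past optima, whose weights grow doubly exponentially with age. The uncovered uncertainty then cancels across stages, and the lag is cheap because the optimal value only increases. Third, we control estimation errors in expectation, which avoids a union bound. The term with $H$ prevents a very large allocation from resting on one lucky estimate. The proof is in Appendix C.

### 4.2 Lower Bound

**Theorem 2.** *Let $2M\le N\le T$. For every $K$ and every policy, there is an instance with*
$$\mathrm{Regret}\ge\tfrac1{416}\min\{T,\Gamma\}.$$
*In this instance all $N$ models are available from the start and the budget never binds.*

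Combining the theorems gives the minimax rate.

**Corollary 3.** *Fix $\rho$ and $b>\rho$, and let $2M\le N\le T$. Suppose that $N\ge M\ln^2M$, or $K\ge N/16$, or $T/K\ge M^2/16$. Then, over the instances satisfying Assumption 1,*
$$\inf_{\text{policies}}\ \sup_{\text{instances}}\ \max\{\mathrm{Regret},\mathrm{Viol}\}=\Theta\Big(\min\Big\{T,\ \sqrt{NT}+\frac{NT}{MK}J\Big\}\Big).$$

For example, take $N=K=M^2$ and $T=M^4$. Then $r=4M$ and $h=M^2$, so the rate is $\Theta(T^{3/4}\log\log T)$, although $\sqrt{NT}=NT/(MK)=T^{3/4}$.

**Proof ideas and intuition.** In the hard instance, $M-1$ excellent models of low throughput together carry half the traffic. One of many candidates must carry the rest. Every additional candidate displaces an excellent model, at a cost of order $s$ per stage. A policy with low regret must rule out ever smaller advantages by a sequence of deadlines, and so must redeploy a typical candidate $\Omega(J)$ times. The proof is in Appendix D.

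**Discussion.** Theorem 1 is consistent with the $\Omega(T^{2/3})$ bound of Li and Li. Their construction has $A$ arms in each of $\Theta((T/A)^{1/3})$ batches, and the means change between batches. Treating each batch's arms as new models gives $N=\Theta(A^{2/3}T^{1/3})$, and their bound $A^{1/3}T^{2/3}$ is then of order $\sqrt{NT}$. Its exponent comes from letting $N$ grow with $T$.

## 5 Conclusion

The regret of staged deployment is the ordinary bandit cost $\sqrt{NT}$ plus the cost of giving each model a slot about $J$ times. We have not closed the $\mathcal O(\log M)$ gap outside the three conditions of Corollary 3. The exact rate for $N<2M$ and the optimal dependence on $\rho$ also remain open.

## A Related Work

### A.1 LLM Routing

The model, the benchmark, and the discovery term $NT/(MK)$ are due to Li and Li (2026a). Their later work on adapter caching (Li and Li, 2026b) obtains $\widetilde{\mathcal O}(\sqrt T)$ regret under regularity conditions. There the library is fixed, and a nonresident adapter can still be used at a penalty. Liu et al. (2026) bound an analogous discovery term from above and below in a different problem, curating an agent's context under a cap on edits.

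### A.2 Multi-armed Bandits

Sleeping bandits (Kleinberg et al., 2010) allow the available set to change. For arriving arms, Zheng et al. (2026) obtain $\mathcal O(\sqrt{NT\log N})$ regret under conditions on the gaps. Neither setting has a deployment cap, throughput limits, or a budget.

Doubly exponential schedules, and the resulting $\log\log T$ count, come from bandits with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). They also appear in multi-pass streaming bandits (Agarwal et al., 2022; He et al., 2024). Our lower bound uses this schedule. Its new ingredient is an instance in which throughput limits turn repeated visits into regret.

The upper bound borrows four ideas:

- optimistic treatment of an unknown constraint (Agrawal and Devanur, 2014);
- confidence widths scaled to $T/N$ and analyzed in expectation (Audibert and Bubeck, 2009);
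- reducing a bonus for samples that are planned but not yet observed (Desautels et al., 2014);
- counting the fractional coordinates of a vertex (see Lau et al., 2011).

## B Summary of Notation

| Symbol | Description |
|---|---|
| $x_k,\ z_k,\ p_k$ | Plan, intermediate rounding, and routing distribution |
| $\sum'_k$ | Sum over regular stages |
| $\delta_{k,m}$ | Exposure increment $Lp_{k,m}$ |
| $\chi_{k,m}$ | Indicator of $\delta_{k,m}\ge n_{k,m}+r^2$ |
| $e_{k,m}$ | $\max\{\lvert\hat\mu_m-\mu_m\rvert,\lvert\hat c_m-c_m\rvert\}\le1$ at the start of stage $k$ |
| $\bar V_k$ | $\max\{\mu\cdot q:q\in Q_k,\ c\cdot q\le b\}$, nondecreasing in $k$ and at least $V_k$ |

## C Technical Analysis

We assume $\bar\Gamma\le T$. Otherwise part (a) of Theorem 1 is trivial, and part (b) is vacuous because we take $C_1\ge1$. The definitions give
$$r\ge4,\quad 1\le h\le\frac{r^2}{16},\quad16s\le r^2,\quad\frac T{r^2}\le N,\quad\frac Tr\le\Gamma,\quad Nr\le4\Gamma,\quad LJ\le\Gamma,\quad\frac Lr\le M.$$
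When $\chi_{k,m}=1$, the quantity $1+n_{k,m}/r^2$ at least doubles during the stage. Hence, for every $m$,
$$\sum_k\phi(n_{k,m})\chi_{k,m}\le\tfrac43.\tag{2}$$

### C.1 Concentration Inequality

We use Freedman's (1975) inequality. If a martingale $S_t$ starts at zero, has increments at most $1$, and has predictable quadratic variation $\langle S\rangle_t$, then for $a,v>0$,
$$\mathbb P(\exists t:S_t\ge a,\ \langle S\rangle_t\le v)\le\exp\Big(-\frac{a^2}{2(v+a/3)}\Big).$$

**Lemma 1 (Error Envelope).** *For each $m$ there is a random variable $Z_m\ge0$ with $\mathbb EZ_m\le C$ and $\mathbb E(Z_m-H)_+\le Cr^2/L$ such that*
$$e_{k,m}\le w(n_{k,m})+\frac{1+Z_m\phi(n_{k,m})}r\quad\text{for all }k.$$

*Proof.* Let $X_t$ be the reward in round $t$. The martingale differences $\mathbf 1\{m_t=m\}X_t-p_{k,m}\mu_m$, for $t$ in stage $k$, lie in $[-1,1]$ and have conditional variance at most $p_{k,m}$. The same holds for costs. Freedman's inequality therefore gives
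$$\mathbb P\big(\exists k:n_{k,m}\in[u,2u),\ e_{k,m}>\varepsilon\big)\le4e^{-u\varepsilon^2/5}\tag{3}$$
for $\varepsilon\le1$. For $\varepsilon>1$ the event is empty.

Let $Z_m$ be the least nonnegative number for which the envelope holds. If $Z_m>\zeta\ge0$, then $e_{k,m}>w(n)+(1+\zeta\phi(n))/r$ for some $k$, where $n=n_{k,m}$. This forces $w(n)<1$ and hence $n>1$. Choose a power of two $u$ with $n\in[u,2u)$ and set $\tau=u/r^2$. Then $e_{k,m}>\varepsilon$, where
$$4r\varepsilon=\tau^{-2/3}+1+\zeta(1+\tau)^{-2},\qquad\text{so}\qquad16u\varepsilon^2\ge\tau^{-1/3}+\tau+\frac{\zeta^2\tau}{(1+\tau)^4}.$$
The last sum is at least $\sqrt\zeta/2$. To see this, apply $a+a'\ge a^{3/4}a'^{1/4}$ to $(\tau^{-1/3},\ \zeta^2\tau/16)$ if $\tau\le1$, and to $(\tau,\ \zeta^2/(16\tau^3))$ if $\tau\ge1$. Thus
$$16u\varepsilon^2\ge\tfrac12(\tau^{-1/3}+\tau)+\tfrac14\sqrt\zeta.$$
Summing (3) over powers of two gives $\mathbb P(Z_m>\zeta)\le Ce^{-\sqrt\zeta/320}$. Integration yields $\mathbb EZ_m\le C$ and $\mathbb E(Z_m-H)_+\le Ce^{-\sqrt H/640}=Ce^{-\ell}\le Cr^2/L$. ∎

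### C.2 Regret Decomposition

Whether a stage is regular is determined at its start, and $z_k$ has conditional mean $x_k$. Therefore
$$\mathrm{Regret}\le L\,\mathbb E\sum\nolimits'_k(\bar V_k-\mu\cdot x_k)+\mathcal R_{\rm deploy},\qquad \mathrm{Viol}\le L\,\mathbb E\sum\nolimits'_k(c\cdot x_k-b)+\mathcal R_{\rm deploy},\tag{4}$$
where
$$\mathcal R_{\rm deploy}=L\,\mathbb E\Big[\#\{\text{sweep stages}\}+\sum\nolimits'_k\|p_k-z_k\|_1\Big].$$

In a regular stage, we measure overestimation and underestimation by
$$A_k(u)=\sum_m\int_0^{u_m}(g_m(v)+e_{k,m})_+\,dv,\qquad U_k(q)=\sum_mq_m\big(e_{k,m}-g_m(x_{k,m})\big).$$
Note that $A_k(u)\ge G(u)+e_k\cdot u$, and that $U_k(q)$ may be negative.

**Lemma 2 (Optimality of the Plan).** *If $\hat f$ is concave and $x$ maximizes $\hat f+G$ over $Q_k$, then for every $q\in Q_k$,*
$$\hat f(x)+G(x)\ge\hat f(q)+\sum_mq_mg_m(x_m).$$

*Proof.* Let $\theta\in(0,1)$ and $u=x+\theta q/(1-\theta)$. Since $G$ is concave with $G(0)=0$, and each $g_m$ is nonincreasing,
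$$G((1-\theta)x+\theta q)\ge(1-\theta)G(u)\ge(1-\theta)G(x)+\theta\sum_mq_mg_m(u_m).$$
Optimality of $x$ and concavity of $\hat f$ give $\hat f(x)+G(x)\ge\hat f(q)+\sum_mq_mg_m(u_m)$. Let $\theta\downarrow0$ and use right-continuity. ∎

We also need a sensitivity bound. For $x\in Q_k$ with $\nu=(c\cdot x-b)_+$, mixing in $q^\circ$ with weight $\nu/(\nu+\rho)$ restores the budget. Hence
$$\mu\cdot x\le\bar V_k+(c\cdot x-b)_+/\rho.\tag{5}$$

### C.3 Analysis of Deployment Regret

**Lemma 3 (Rounding).** *Condition on the start of a regular stage and omit the index $k$ from $x,z,p,\lambda$. Then $p\in P_k$, and:*

1. *$\mathbb Ez=x$. Moreover $z_m=x_m$ if $x_m\ge\kappa_m$, and $z_m\le\kappa_m$ otherwise.*
2. *$p_m\ge z_m$ for every wide model.*
3. *$\mathbb E\|p-z\|_1\le16\lambda(x)/M$.*

*Proof.* Item 1 holds by construction. If R1 returns, its added constraint is slack at the vertex $x'$. Then $x'$ is a vertex of $Q_k$, so $p=z=x'\in P_k$.

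Otherwise $\lambda':=\lambda(x')\in[1,M/8)$, by (1). Call $m$ *full* if $z_m=\alpha_m$. There are at most $M$ full models. Step R2 imposes three constraints on a box, so at most three coordinates of the vertex $z$ lie strictly inside their intervals. Every other non-full model in the support has $z_m\ge\kappa_m$ and contributes $1$ to the load. The support therefore contains at most $\lambda'+3\le4\lambda'\le M/2$ non-full models.

If the support has at most $M$ models, then $p=z$. Suppose it is larger. The numbers $z_m/\alpha_m\in[0,1]$ sum to at most $M$, so the $M$ largest limits in the support sum to at least $\sum_m\alpha_m(z_m/\alpha_m)=1$. Thus R3 can be carried out.

At least $M/2$ kept models are full, so one of them has $\alpha_m\le2/M$. Every dropped model then has $\alpha_m\le2/M$ and is narrow, which proves item 2. At most $4\lambda'$ models are dropped, so $\|p-z\|_1\le16\lambda'/M$. Finally $\mathbb E\lambda(x')=\lambda(x)$, because the load is linear on the polytope of R1. ∎

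**Lemma 4 (Total Load).** *On every run, $\sum_k\lambda_k(p_k)\le17NJ$. Moreover, every wide model satisfies*
$$\sum_kB(n_{k,m})\min\{\delta_{k,m},a(n_{k,m})\}\le Cr.\tag{6}$$

*Proof.* Mature models have quota at least $r^2$, so together they contribute load at most $T/r^2\le N$.

Put $y_j=r^{2(7/8)^j}$ for $j\ge0$. Say that a young model is at level $j$ if $y(n)\in(y_{j+1},y_j]$. A young model has $y(n)\ge r^2/h\ge16$, so every level that occurs satisfies $(8/7)^j\le e^{J-1}$. There are at most $8J$ such levels.

At level $j$ we have $n<r^2/y_{j+1}\le a(n)$. Consider the stages that a given model starts at this level. The increments in all but the last sum to less than $r^2/y_{j+1}$, so they contribute load at most $1$. The last contributes at most $1$ as well. Young models thus contribute at most $16NJ$ in total.

For (6), note that $B(n)a(n)=2ry(n)^{-1/8}\le2ry_j^{-7/64}$ at level $j$. The left side of (6) is therefore at most
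$$4r\sum_{j:\,y_j\ge16}y_j^{-7/64}\le4r\sum_{i\ge0}16^{-(7/64)(8/7)^i}\le Cr.\qquad∎$$

**Lemma 5 (Deployment Regret).** *$\mathcal R_{\rm deploy}\le272\,NsJ\le C\Gamma$.*

*Proof.* By (1), a sweep stage has $L\le16s\lambda_k(p_k)$. In a regular stage, items 1 and 2 of Lemma 3 give $\lambda_k(x_k)=\mathbb E\lambda_k(z_k)\le\mathbb E\lambda_k(p_k)$, conditionally on its start. Item 3 then bounds its contribution by $16s\,\mathbb E\lambda_k(p_k)$. Sum over stages and apply Lemma 4. ∎

### C.4 Bounding the Planning Regret

The next two lemmas hold for any rule that chooses $x_k\in Q_k$ from the past.

**Lemma 6 (Overestimation).** *$L\,\mathbb E\sum'_kA_k(x_k)\le C\Gamma$.*

*Proof.* The $m$th summand of $A_k$ is nondecreasing and is linear on $[0,\kappa_m]$. For a narrow model its slope is at most $2$. By Lemma 3, conditionally on the start of the stage,
$$A_k(x_k)=\mathbb EA_k(z_k)\le\mathbb E\big[A_k(p_k)+\|p_k-z_k\|_1\big].$$
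By Lemma 5, it remains to bound $L\,\mathbb E\sum'_kA_k(p_k)$.

Write $n=n_{k,m}$ and let $0\le v\le p_{k,m}$. A narrow model has $Lv\le16s\le r^2$. So for every type of model, Lemma 1 gives
$$(g_m(v)+e_{k,m})_+\le\frac1r+\beta+\frac{\phi(n)}r\Big(Z_m\mathbf 1\{Lv\le n+r^2\}+(Z_m-H)_+\chi_{k,m}\Big).$$
Here $\beta=B(n+Lv\mathbf 1\{v\ge\kappa_m\})$ for a young model, and $\beta=2w(n)$ otherwise. We integrate each term against $L\,dv$ and sum over stages and models. The first term gives at most $T/r$.

*The term $\beta$ for young models.* Each model contributes at most the left side of (6) plus $\int_0^hB\le8r^{1/2}h^{1/4}\le8r$. The total is at most $CNr$.

*The term $\beta$ for other models.* If $\delta_{k,m}\le\bar\delta$, then
$$\delta_{k,m}w(n_{k,m})\le\int_{n_{k,m}}^{n_{k+1,m}}w+\bar\delta\,\big(w(n_{k,m})-w(n_{k+1,m})\big).$$
Since $\int_0^nw\le3(rn)^{1/3}$, the integrals sum to at most $3N(rT/N)^{1/3}\le3Nr$. The last term telescopes. For narrow models, $\bar\delta=16s$ gives at most $16Ns$.

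For mature models we use $hw(h)\le(rh)^{1/3}\le r$. If $h=L$, then $\bar\delta=L$ gives a telescoped total of at most $NLw(h)\le Nr$. If $h=T/N$, the entire mature contribution is directly at most $2Tw(h)\le2Nr$.

*The term with $Z_m$.* On $[n,2n+r^2]$ we have $\phi\ge\phi(n)/4$. Hence
$$\sum_k\phi(n_{k,m})\min\{\delta_{k,m},n_{k,m}+r^2\}\le4\int_0^\infty\phi=4r^2.$$
Each model contributes at most $4rZ_m$, whose mean is at most $Cr$.

*The term with $(Z_m-H)_+$.* By (2), each model contributes at most $\frac{4L}{3r}(Z_m-H)_+$, whose mean is at most $Cr$.

The total is at most $C(T/r+Nr)\le C\Gamma$. ∎

**Lemma 7 (Underestimation).** *There are an integer $D$ with $LD\le C\bar\Gamma$ and a probability vector $(\pi_0,\dots,\pi_D)$ with the following properties.*

*(a) Let $q_k\in Q_k$ be deterministic, put $q_k=q_1$ for $k<1$, and let $\bar q_k=\sum_d\pi_dq_{k-d}\in Q_k$. Then $L\,\mathbb E\sum'_kU_k(\bar q_k)\le C\bar\Gamma$.*

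*(b) For every fixed $q\in Q_1$, we have $L\,\mathbb E\sum'_kU_k(q)_+\le C\bar\Gamma$.*

*Proof.* For wide $m$, put $W_{k,m}=2w(n_{k,m})\mathbf 1\{n_{k,m}<h\}$ and $B_{k,m}=B(n_{k,m})$. For narrow $m$, put both equal to zero. Then $W_{k,m}\le\min\{2,B_{k,m}\}$, and $W_{k,m}$ is nonincreasing in $k$.

In a regular stage, $x_{k,m}\ge\kappa_m$ implies $p_{k,m}\ge x_{k,m}$, by Lemma 3. So the $B$-term in $g_m(x_{k,m})$ is always at least $B_{k+1,m}$, and the $H$-term is active only if $\chi_{k,m}=1$. Lemma 1 now gives
$$e_{k,m}-g_m(x_{k,m})\le\frac{1+Z_m}r+(W_{k,m}-B_{k+1,m})+\frac Hr\phi(n_{k,m})\chi_{k,m}.\tag{7}$$
The comparators are deterministic, so the first term contributes at most $CT/r$ in both parts.

*Part (b).* The positive part of the second term is at most $W_{k,m}-W_{k+1,m}$, so it contributes at most $2L$. By (2), the third contributes at most $\frac43LH/r\le CM\ell^2$. This is at most $C\ell\sqrt{MT}$, because $\bar\Gamma\le T$ implies $\ell\le\sqrt{T/M}$.

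*The weights.* Let $Y=r^2/h\ge16$. Define $\xi_i=1$ for $i\le0$, and
$$\xi_{i+1}=\xi_i\max\{\xi_i,Y\}^{1/12}\qquad(i\ge0).$$
Then $\xi_i\ge16^{i/12}$ and $\xi_{12+i}=Y^{(13/12)^i}$ for $i\ge0$. The first index $I$ with $\xi_I\ge r^2$ therefore satisfies $I\le13J$. Set
$$D_0=\lceil\ell\sqrt{MT}/L\rceil,\qquad D=I+D_0,\qquad\pi_d\propto1/\xi_{I-d}\quad(0\le d\le D),\qquad\pi_{-1}=0.$$
Then $LD\le C\bar\Gamma$. The normalizing sum is at least $1+D_0$, so $\pi_d\le1/(1+D_0)$. We claim that
$$\sum_{d=0}^D\ \sup_{Y\le y\le r^2}\big(\pi_dy^{2/3}-\pi_{d-1}y^{3/4}\big)_+\le\sum_{i=0}^I\xi_i^{-1/3}\le C.\tag{8}$$
The term $d=0$ is at most $\xi_I^{-1/3}$, since $y\le\xi_I$. For $1\le d\le I$, put $i=I-d$. The expression is positive only if $y<(\xi_{i+1}/\xi_i)^{12}=\max\{\xi_i,Y\}$. As $y\ge Y$, this means $y<\xi_i$, and the term is again at most $\xi_i^{-1/3}$. For $d>I$ the term vanishes, because $\pi_d=\pi_{d-1}$.

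*Part (a).* Young models have $y(n)\in[Y,r^2]$, so (8) yields
$$W_k\cdot\bar q_k-B_k\cdot\bar q_{k-1}\le\sum_{d=0}^D(\pi_dW_k-\pi_{d-1}B_k)\cdot q_{k-d}\le C/r.$$
Sum $(W_k-B_{k+1})\cdot\bar q_k$ over a maximal run of consecutive regular stages. The first $W$-term is at most $2$. Each later $W$-term, paired with the preceding $B$-term, gives at most $C/r$. The number of runs is at most one more than the number of sweeps. The second term of (7) thus contributes at most $2L+2\mathcal R_{\rm deploy}+CT/r\le C\Gamma$.

The third term vanishes if $\ell=0$. Otherwise, group its summands by $j=k-d$, which takes at most $K+D\le CK$ values, and apply (2):
$$\frac{LH}r\sum_j\sum_mq_{j,m}\sum_{d:\,1\le j+d\le K}\pi_d\,\phi(n_{j+d,m})\chi_{j+d,m}\le\frac{CTH}{rD_0}\le\frac{CT\ell L}{r\sqrt{MT}}\le C\ell\sqrt{MT}.\qquad∎$$

### C.5 Total Regret Bound

Let $q_k$ attain $\bar V_k$, and define $\bar q_k$ as in Lemma 7. Then $c\cdot\bar q_k\le b$. Since $\bar V_k\in[0,1]$ is nondecreasing,
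$$\bar V_k-\mu\cdot\bar q_k\ge0,\qquad L\sum_k(\bar V_k-\mu\cdot\bar q_k)\le LD\le C\bar\Gamma.\tag{9}$$
From now on, write $A_k=A_k(x_k)$.

**Proof of Theorem 1(a).** Let $F_0(u)=\hat\mu\cdot u+G(u)$ and $F_1(u)=b-\hat c\cdot u+G(u)$. There is $\eta\in[0,1]$ such that $x_k$ maximizes $(1-\eta)F_0+\eta F_1$ over $Q_k$ and $\eta F_1(x_k)\le0$. If `PlanA` is infeasible, take $\eta=1$. If it is feasible, separate the convex set
$$\{(a_0,a_1):a_0\le F_0(u)-F_0(x_k),\ a_1\le F_1(u)\text{ for some }u\in Q_k\}$$
from the open positive quadrant.

Apply Lemma 2 with $\hat f(u)=(1-\eta)\hat\mu\cdot u+\eta(b-\hat c\cdot u)$, and use $F_0(x_k)\le\mu\cdot x_k+A_k$. For every $q\in Q_k$, this gives
$$(1-\eta)(\mu\cdot q-\mu\cdot x_k-A_k)+\eta(b-c\cdot q)\le U_k(q).\tag{10}$$
Taking $q=q^\circ$ shows that $\rho\le U_k(q^\circ)+A_k+2(1-\eta)$.

Call a regular stage *bad* if $U_k(q^\circ)+A_k>\rho/2$, and *good* otherwise. By Lemmas 6 and 7(b),
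$$L\,\mathbb E\,\#\{\text{bad stages}\}\le C\bar\Gamma/\rho.\tag{11}$$
In a good stage, $1-\eta\ge\rho/4$. So `PlanA` is feasible, and $c\cdot x_k\le b+A_k$. Together with (4), (11), and Lemmas 5 and 6, this proves $\mathrm{Viol}\le C\bar\Gamma/\rho$.

Next take $q=\bar q_k$ in (10). In a good stage,
$$\mu\cdot\bar q_k-\mu\cdot x_k\le A_k+\tfrac4\rho\,U_k(\bar q_k)_+.\tag{12}$$
In any regular stage, (10) also shows that the negative part of $U_k(\bar q_k)$ is at most $(\mu\cdot x_k-\mu\cdot\bar q_k)_++A_k$. In a bad stage this is at most $1+A_k$. In a good stage, by (5), it is at most $\bar V_k-\mu\cdot\bar q_k+2A_k/\rho$.

Adding these negative parts to Lemma 7(a), and using Lemma 6, (9), and (11), gives
$$L\,\mathbb E\sum\nolimits'_kU_k(\bar q_k)_+\le C\bar\Gamma/\rho.$$
Now sum (12) over the good stages and charge $L$ to each bad stage. With (4) and (9), we obtain $\mathrm{Regret}\le C\bar\Gamma/\rho^2$. ∎

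**Proof of Theorem 1(b).** First run `PlanB` with any pair $(b',\rho')$ that satisfies Assumption 1. Define $\bar V'_k$ and $\bar q_k$ using the budget $b'$. Let
$$f(u)=\tfrac13\big[\rho'\mu\cdot u-2(c\cdot u-b')_+\big],$$
and let $\hat f$ be the same function with the estimates substituted. Since $|f(u)-\hat f(u)|\le e_k\cdot u$, Lemma 2 gives $f(\bar q_k)-f(x_k)\le A_k+U_k(\bar q_k)$. Put $\nu_k=(c\cdot x_k-b')_+$. By Lemmas 6 and 7(a) and by (9),
$$L\,\mathbb E\sum\nolimits'_k\big[\rho'(\bar V'_k-\mu\cdot x_k)+2\nu_k\big]\le C\bar\Gamma.$$
The bracket is at least $\rho'(\bar V'_k-\mu\cdot x_k)$. By (5), it is also at least $\nu_k$. By (4) and Lemma 5, the regret against $\bar V'_k$ is therefore at most $C\bar\Gamma/\rho'$, and the expected total cost is at most $b'T+C_1\bar\Gamma$. Here $C_1\ge1$ is an absolute constant that does not depend on $(b',\rho')$.

Now take $b'=b-C_1\bar\Gamma/T$ and $\rho'=\rho/2$. This pair satisfies Assumption 1 by the hypothesis on $T$, so $\mathrm{Viol}\le0$. By (5), $\bar V_k\le\bar V'_k+(b-b')/\rho'$, which adds at most $2C_1\bar\Gamma/\rho$ to the regret. ∎

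## D Lower Bound for Online Deployment and Routing

Fix a policy. In every instance below, all $N$ models are available from the start and have the same deterministic cost, at most $b-\rho$. The budget never binds, so every round has nonnegative conditional expected regret. Let $R^*$ be the supremum of the policy's regret over such instances.

**Step 1: Learning and Discovery.** Take $\alpha_m=1$ for all $m$. Every policy for $N\ge2$ Bernoulli arms has regret at least $\frac1{20}\min\{\sqrt{NT},T\}$ on some instance (Auer et al., 2002, Theorem 5.1 and its proof). The deployment cap only restricts the policy, so $R^*\ge\sqrt{NT}/20$.

Next give one uniformly random model reward $1$ and all others reward $0$. Until that model is deployed, the run agrees with the run on the all-zero instance. So it is deployed during the first $k$ stages with probability at most $kM/N$. Hence
$$R^*\ge\frac L2\min\Big\{K,\Big\lfloor\frac N{2M}\Big\rfloor\Big\}\ge\frac18\min\{T,Ns\}.\tag{13}$$

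Steps 2–4 show that $R^*\ge NsJ/64$ when $J\ge26$. In that case $M\ge2$, since $M=1$ gives $h\le r$ and $J\le1+\ln2$. We may assume $R^*\le NrJ$, as otherwise there is nothing to prove.

**Step 2: Construction of Hard Problem Instances.** There are $M-1$ *specialists*, with reward $1$ and throughput limit $1/(2(M-1))$. The other $N-M+1\ge N/2$ models are *candidates*, with limit $1$.

In the base instance $\mathbb P_0$, every candidate has $\mathrm{Bernoulli}(1/2)$ rewards, and the optimal rate is $3/4$. Every stage must deploy a candidate. If stage $k$ deploys $d_k\ge1$ candidates, the specialists carry mass at most $\frac12-\frac{d_k-1}{2(M-1)}$. Therefore
$$R^*\ge\frac s4\,\mathbb E_0\sum_k(d_k-1).\tag{14}$$

In the alternative $\mathbb P_{i,\epsilon}$, candidate $i$ has mean $1/2+\epsilon$, where $\epsilon\le1/4$. The optimal rate is $3/4+\epsilon/2$. Every round in which $i$ is not deployed has regret at least $\epsilon/2$.

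Set
$$S=256rJ,\qquad u_j=S^{2-2^{1-j}},\qquad I=\Big\lfloor\log_2\frac{\ln S^2}{\ln(S^2/h)}\Big\rfloor.$$
Then $u_0=1$, $u_j=S\sqrt{u_{j-1}}$, and $u_j\le h$ for $j\le I$. Let $t_0=0$ and $t_j=L\lfloor Nu_j/L\rfloor$ for $1\le j\le I$. The *epoch* $(t_{j-1},t_j]$ consists of whole stages. Since $t_I\le Nh\le\min\{T,NL\}$, the $I$ epochs fit in the horizon and contain at most $N$ stages altogether.

For $1\le j\le I$, we have $u_{j-1}=u_j^2/S^2\le u_j/16$ and $L\le Ns\le Nu_j/256$. Thus
$$t_j-t_{j-1}\ge Nu_j-L-Nu_{j-1}\ge Nu_j/2.\tag{15}$$

**Step 3: Deployments Forced in Each Epoch.** Fix an epoch $j$ and a candidate $i$. Let $E_i$ be the event that $i$ is called at most $8u_{j-1}$ times before the epoch and is not deployed during it. Put $\epsilon=1/(16\sqrt{u_{j-1}})$. By (15),
$$NrJ\ge R^*\ge\mathbb P_{i,\epsilon}(E_i)\cdot\frac\epsilon2\cdot\frac{Nu_j}2=4NrJ\,\mathbb P_{i,\epsilon}(E_i).$$
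So $\mathbb P_{i,\epsilon}(E_i)\le1/4$.

Draw every model's reward sequence in advance. The event $E_i$ is determined by the policy's randomness, the other models' sequences, and the first $\lfloor8u_{j-1}\rfloor$ rewards of $i$. The relative entropy of $\mathrm{Bernoulli}(1/2)$ with respect to $\mathrm{Bernoulli}(1/2+\epsilon)$ is at most $4\epsilon^2$. Pinsker's inequality gives
$$\mathbb P_0(E_i)\le\frac14+\sqrt{\tfrac12\cdot8u_{j-1}\cdot4\epsilon^2}=\frac12.$$

Under $\mathbb P_0$, the event $E_i$ thus fails for at least $N/4$ candidates in expectation. At most $N/8$ candidates are called more than $8u_{j-1}$ times in the first $t_{j-1}\le Nu_{j-1}$ rounds. So in expectation at least $N/8$ candidates are deployed during epoch $j$.

**Step 4: Regret Along the Horizon.** Restrict the sum in (14) to the $I$ epochs, which contain at most $N$ stages. This gives
$$R^*\ge\frac s4\Big(\frac{IN}8-N\Big)=\frac{Ns}{32}(I-8).$$
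Since $\ln(r^2/h)\ge2$, we have $\ln(S^2/h)\le(1+\ln(256J))\ln(r^2/h)$. Consequently, for $J\ge26$,
$$I\ge J-2-\ln\big(1+\ln(256J)\big)\ge8+J/2,$$
and so $R^*\ge NsJ/64$.

Using (13) when $J<26$, we have $R^*\ge\frac1{208}\min\{T,NsJ\}$ in all cases. Averaging this with $R^*\ge\sqrt{NT}/20$ gives $R^*>\frac1{416}\min\{T,\Gamma\}$, which proves Theorem 2. ∎
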